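# How Many Factors Can Be Projected Out? Exact Thresholds for Distance Covariance on Least Squares Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected distance covariance tests conditional independence by regressing two responses of fixed dimension on $K$ factors and measuring the dependence between the residuals. For least squares fits, its existing theory requires $K=o(n^{1/3})$. We determine how far this range extends, for every pair of error distributions with finite variance. For $K=o(n/\log n)$, the statistic has its oracle null limit under all designs with maximal leverage $O_p(K/n)$ if and only if $n\Lambda_x(K/n)\Lambda_y(K/n)\to0$, where $\Lambda_x$ and $\Lambda_y$ are explicit roughness indices of the errors. The resulting range is $K=o(n^{3/4})$ for smooth densities and $K=o(n^{2/3})$ for uniform or exponential errors. It is empty when both errors have atoms, and it never reaches $n^{3/4}$. When the product diverges, a design of dummy variables drives the type I error to one, even under permutation calibration. Studentizing the residuals changes the range if and only if one of the errors is Gaussian. Finally, a Gaussian example shows that for $n^{3/4}\ll K\ll n$, any test that sees only the raw residuals loses either its level or power that the oracle test has.

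## 1 Introduction

Dependence between economic or biological variables is usually assessed after adjusting for common factors, and the list of factors is often long. For random vectors $x\in\mathbb R^p$, $y\in\mathbb R^q$ and $f\in\mathbb R^K$, the hypothesis of interest is
$$H_0:\ x\perp\!\!\!\perp y\mid f .$$
Fan, Feng and Xia (2020), henceforth FFX, study it in the model
$$x=G_x(f)+\epsilon_x,\qquad y=G_y(f)+\epsilon_y,\qquad (\epsilon_x,\epsilon_y)\perp\!\!\!\perp f,\tag{1}$$
where $H_0$ says that the two errors are independent. Their projected distance covariance (P-DCov) test computes the distance covariance of Székely, Rizzo and Bakirov (2007) from regression residuals. For linear $G_x$ and $G_y$, they prove that it has the same null limit as the oracle statistic computed from the errors.

The proof assumes a density bound on the errors and fitted values that are uniformly accurate to $o(n^{-1/3})$. Least squares on $K$ factors has accuracy of order $\sqrt{K/n}$ at best, so this forces $K=o(n^{1/3})$. We ask what the true range is.

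Earlier work points to $n^{1/3}$ or $n^{1/2}$. Chen and Lockhart (2001) obtain the classical limit of the residual empirical process when $K^3\log^2K/n\to0$. Mammen (1996) shows that a bias dominates this process when $K^2/n\to\infty$. The product condition of Shah and Peters (2020) for residual covariances also amounts to $K=o(n^{1/2})$ for least squares. Oracle properties are known for residual copulas with covariates of fixed dimension (Gijbels, Omelka and Veraverbeke, 2015; Neumeyer, Omelka and Hudecová, 2019), and Tang, Ma and Li (2026) study the efficiency of residual correlation under Gaussian errors. We know of no necessary and sufficient condition on $K$ for P-DCov over general designs.

The answer depends on the error distributions, for the following reason. A residual with leverage $h$ is a slightly shrunken error plus independent noise with variance of order $h$. This description is familiar; see Mammen (1996) and El Karoui and Purdom (2018). The noise moves the distribution of the residual by a squared distance $\Lambda(h)$, which is larger for rougher distributions. Both regressions have the same leverages. If these vary across observations, leverage acts as a common cause of the two residuals. It creates a squared distance covariance of order $\Lambda_x(h)\Lambda_y(h)$, to be compared with the sampling error $1/n$.

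Our contribution has three parts. First, we prove a finite-sample bound showing that nothing else can go wrong: P-DCov matches its oracle whenever all leverages are at most $h$ and $n\Lambda_x(h)\Lambda_y(h)\to0$. Only second moments are needed. For smooth errors this relaxes the required accuracy of least squares from $n^{-1/3}$ to $n^{-1/8}$. Second, we give one design on which this condition is necessary for every pair of error distributions. Third, we show that the ceiling $n^{3/4}$ remains if distance covariance is replaced by another test of comparable power.

Section 2 describes the test and the roughness index. Section 3 states the results, and Section 4 evaluates the threshold in examples. Section 5 is a short discussion. The theorems are proved in the Appendix.

## 2 Methods

### 2.1 A brief review of distance covariance

We write $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the sum and the maximum of the absolute entries. A prime on a random vector denotes an independent copy.

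Let $\mu_p(dt)=dt/(c_p|t|^{p+1})$ on $\mathbb R^p$, where $c_p=\pi^{(p+1)/2}/\Gamma((p+1)/2)$. The symbol $\|\cdot\|$ denotes the norm of $L^2(\mu_p)$, $L^2(\mu_q)$ or $L^2(\mu_p\times\mu_q)$. Let $e(z)$ be the function $t\mapsto\exp(\mathrm i\,t^\top z)$. Lemma 1 of Székely et al. (2007) gives
$$\|e(z_1)-e(z_2)\|^2=2|z_1-z_2|.\tag{2}$$

If $\varphi_x$, $\varphi_y$ and $\varphi_{xy}$ are the marginal and joint characteristic functions of $(\epsilon_x,\epsilon_y)$, the distance covariance is $\mathcal V=\|\varphi_{xy}-\varphi_x\otimes\varphi_y\|$. Its sample version $\mathcal V_n$ uses empirical characteristic functions. The oracle statistic is $T_0=n\mathcal V_n^2(\epsilon_x,\epsilon_y)/S_2(\epsilon_x,\epsilon_y)$, where
$$S_2(\epsilon_x,\epsilon_y)=n^{-4}\sum_{i,j}|\epsilon_{i,x}-\epsilon_{j,x}|\sum_{i,j}|\epsilon_{i,y}-\epsilon_{j,y}|.$$

**Lemma 1** (Székely et al., 2007, Theorems 5 and 6 and Corollary 2). *Let $\epsilon_x$ and $\epsilon_y$ be independent, nonconstant and integrable. Then $T_0$ converges in distribution to a Gaussian quadratic form $Q\ge0$ with $\mathbb EQ=1$. Moreover, $\mathbb P\{Q>(\Phi^{-1}(1-\alpha/2))^2\}\le\alpha$ for $0<\alpha\le0.215$.*

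### 2.2 P-DCov with least squares projection

We observe $n$ independent copies of $(x,y,f)$ from (1), with $p$ and $q$ fixed. Fix $\gamma\in[0,1]$.

**Step 1:** Let $H=(h_{ij})$ be the $n\times n$ hat matrix of the regression on $f$, or on a list of functions of $f$.

**Step 2:** Compute $\hat\epsilon_{i,x}=(1-h_{ii})^{-\gamma}(x_i-\sum_jh_{ij}x_j)$, and likewise $\hat\epsilon_{i,y}$.

**Step 3:** Compute $T=n\mathcal V_n^2(\hat\epsilon_x,\hat\epsilon_y)/S_2(\hat\epsilon_x,\hat\epsilon_y)$.

**Step 4:** Reject when $T>(\Phi^{-1}(1-\alpha/2))^2$. Alternatively, reject when the P-value obtained by permuting one set of residuals is at most $\alpha$.

The choice $\gamma=0$ gives raw residuals and the unpenalized test of FFX. The choices $\gamma=1/2$ and $\gamma=1$ give studentized and leave-one-out residuals. By the *linear model* we mean that $G_x$ and $G_y$ are linear and that $H$ comes from regression on $f$.

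### 2.3 A roughness index

**Definition 1.** The roughness index of a distribution on $\mathbb R^p$ with characteristic function $\varphi$ is
$$\Lambda(h)=\int|\varphi(t)|^2\,\min(1,h|t|^2)^2\,\mu_p(dt),\qquad 0<h\le1 .$$
For the two errors we write $\Lambda_x$ and $\Lambda_y$, and we set
$$\Delta_n(h)=n\,\Lambda_x(h)\,\Lambda_y(h).$$

The function $\Lambda(h)$ is nondecreasing and $\Lambda(h)/h^2$ is nonincreasing. Multiplying $h$ by a constant therefore does not change the order of $\Lambda$. For a centered distribution with finite variance,
$$ch^2\le\Lambda(h)\le Ch^{1/2}.\tag{3}$$
The lower bound holds because $|\varphi|\ge1/2$ near the origin, and the upper bound because $|\varphi|\le1$.

## 3 Theoretical Results

**Condition A.** The errors $\epsilon_x$ and $\epsilon_y$ have mean zero and finite, nonsingular covariance matrices. In asymptotic statements their distributions do not change with $n$.

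**Condition B.** For some $h\in[1/n,1/8]$,
$$\max_ih_{ii}\le h,\qquad \frac1n\sum_i\big(|b_{i,x}|^2+|b_{i,y}|^2\big)\le h^2 ,$$
where $b_{i,x}=(1-h_{ii})^{-\gamma}\{G_x(f_i)-\sum_jh_{ij}G_x(f_j)\}$ and $b_{i,y}$ is defined in the same way.

**Remark 1.** In the linear model all $b_{i,x}$ and $b_{i,y}$ vanish. Nonsingularity then costs nothing, because a degenerate nonzero error can be written in orthonormal coordinates of its span without changing any distance. Thus Condition A is the moment condition of FFX. No density is assumed.

We say that we are in the *exceptional case* if $\gamma=1/2$ and at least one of the two errors is Gaussian.

**Theorem 1.** *Assume $H_0$ and Condition A, and condition on factors that satisfy Condition B. Then*
$$\mathbb E\,\big|\sqrt n\,\mathcal V_n(\hat\epsilon_x,\hat\epsilon_y)-\sqrt n\,\mathcal V_n(\epsilon_x,\epsilon_y)\big|\le C\big\{h^{1/4}+\Delta_n(h)^{1/6}+\Delta_n(h)^{1/2}\big\},$$
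*where $C$ depends only on $p$, $q$ and an upper bound on the second moments of the errors. In the exceptional case of the linear model, the bound improves to $Ch^{1/4}$.*

Theorem 1 holds for arbitrary designs. The next result shows that the quantity $\Delta_n$ cannot be replaced by anything of smaller order, whatever the error distributions are.

**Theorem 2.** *Consider the linear model under $H_0$ and Condition A, outside the exceptional case, with $1\le K=o(n/\log n)$. Let $f=0$ with probability $1/2$, and let $f$ equal each standard basis vector of $\mathbb R^K$ with probability $1/(2K)$. Then $\max_ih_{ii}\le3K/n$ with probability tending to one, and:*

*(i) If $\Delta_n(K/n)\not\to0$, then $T$ does not converge in distribution to $Q$.*

*(ii) If $\Delta_n(K/n)\to\infty$, then $c\le T/\Delta_n(K/n)\le C$ with probability tending to one, for some positive constants. Both tests in Step 4 then have type I error tending to one, for every $\alpha\in(0,1)$.*

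Call a sequence of factor distributions *balanced* if $\max_ih_{ii}=O_p(K/n)$. This holds, for example, when the whitened factors are uniformly sub-Gaussian and $\log n\le K=o(n)$. The two theorems combine into an exact criterion.

**Corollary 1.** *Consider the linear model under $H_0$ and Condition A.*

*(i) Outside the exceptional case, let $1\le K=o(n/\log n)$. Then $T$ converges in distribution to $Q$ for every balanced sequence if and only if*
$$n\,\Lambda_x(K/n)\,\Lambda_y(K/n)\to0 .\tag{4}$$
*For every pair of error distributions, (4) forces $K=o(n^{3/4})$.*

*(ii) In the exceptional case, $T$ converges in distribution to $Q$ for every balanced sequence with $K=o(n)$.*

Criterion (4) does not involve $\gamma$. Leave-one-out residuals therefore never enlarge the range, and studentized residuals enlarge it exactly when one error is Gaussian.

**Remark 2.** Some restriction on leverage is needed to go beyond $\sqrt n$. Suppose a fixed design has $K\le n/2$ leverages equal to one and all others equal to zero. Then $K$ raw residual pairs equal $(0,0)$. This common atom contributes a term of order $K/n$ to $\mathcal V_n$, so $T$ diverges when $K\gg\sqrt n$.

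FFX note that other dependence measures can be applied to the residuals, such as those of Gretton et al. (2005) or Heller, Heller and Gorfine (2013). Our last theorem is a lower bound for all such substitutions.

**Theorem 3.** *Consider the linear model with $p=q=1$, $\gamma=0$, $K=o(n)$ and independent standard normal errors. Let $f=\xi g$, where $\xi\sim\mathrm{Bernoulli}(1/2)$ and $g\sim\mathcal N(0,I_K)$ are independent. Define the dependent distribution*
$$P_n^*=\tfrac12\,\mathcal N(0,I_2)+\tfrac12\,\mathcal N\big(0,(1-2K/n)I_2\big).$$

*(i) The total variation distance between the joint law of the $n$ residual pairs and $(P_n^*)^{\otimes n}$ tends to zero.*

*(ii) The distance covariance of $P_n^*$ is $\{1+o(1)\}(K/n)^2/(8\sqrt\pi)$. If $K\gg n^{3/4}$, the test that rejects when $T_0>(\Phi^{-1}(1-\alpha/2))^2$ has power tending to one on samples from $P_n^*$.*

Take any test of independence for $n$ pairs, possibly randomized and possibly depending on $K$. By part (i), its type I error on these residuals equals its power against $P_n^*$, up to $o(1)$. For $K\gg n^{3/4}$, a test that keeps level $\alpha$ on the residuals thus has power at most $\alpha+o(1)$ against an alternative that ordinary distance covariance detects with probability tending to one.

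## 4 Examples

The table lists the range (4) for scalar errors and raw residuals. All errors are centered.

| $\epsilon_x$ | $\epsilon_y$ | Exact range |
|---|---|---|
| smooth | smooth | $K=o(n^{3/4})$ |
| uniform or exponential | uniform or exponential | $K=o(n^{2/3})$ |
| has an atom | smooth | $K=o(n^{3/5})$ |
| gamma with shape $\nu<3/2$ | the same | $K=o(n^{2\nu/(2\nu+1)})$ |
| has an atom | has an atom | no $K\ge1$ |

**Example 1** [Smooth errors]. Call a distribution *smooth* if $\int|t|^{3-p}|\varphi(t)|^2dt<\infty$. By monotone convergence this is equivalent to $\Lambda(h)\asymp h^2$. For $p=1$ it means that the density has a square integrable weak derivative, as for the normal, Laplace, Student and log-normal laws. For $p\ge3$ every square integrable density is smooth. This covers the log-normal errors in the first simulation of FFX.

**Example 2** [Gamma and uniform errors]. For scalar errors,
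$$\Lambda(h)=\frac2\pi\int_0^\infty|\varphi(t)|^2\min(h^2t^2,t^{-2})\,dt .$$
A gamma law with shape $\nu<3/2$ has $|\varphi(t)|^2=(1+t^2)^{-\nu}$, so $\Lambda(h)\asymp h^{\nu+1/2}$. Every exponent in $(0,3/4)$ therefore occurs as a threshold. The uniform law has $|\varphi(t)|^2=\sin^2t/t^2$ and $\Lambda(h)\asymp h^{3/2}$.

**Example 3** [Atoms]. Rescaling gives $\Lambda(h)/\sqrt h=\mathbb E\,k\{(\epsilon-\epsilon')/\sqrt h\}$, where $k$ is the Fourier transform of the finite measure $\min(1,|t|^2)^2\mu_p(dt)$. By the Riemann–Lebesgue lemma,
$$\Lambda(h)/\sqrt h\to k(0)\,\mathbb P(\epsilon=\epsilon').$$
Hence for fixed $K$, criterion (4) holds if and only if at least one error has no atom.

**Example 4** [The density condition of FFX]. Condition 2 of FFX requires $W=|\epsilon-\epsilon'|$ to have a bounded density near zero. For scalar errors, the range guaranteed by this condition alone is exactly $K=O(\sqrt n)$.

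To see that this range is allowed, note that
$$\int|\varphi(t)|^2e^{-t^2/(2\tau^2)}dt=\sqrt{2\pi}\,\tau\,\mathbb Ee^{-\tau^2W^2/2}$$
is bounded in $\tau$. So $\varphi\in L^2(dt)$, and dominated convergence gives $\Lambda(h)=o(h)$. Thus (4) holds when $K=O(\sqrt n)$.

Conversely, suppose $K_n=o(n/\log n)$ and $K_n^2/n$ is unbounded. Choose $n_j$ such that $K_{n_j}^2/n_j\ge100^j$ and the integers $N_j=\lceil(n_j/K_{n_j})^{1/2}\rceil$ increase strictly. Give both errors the bounded density
$$(2\pi)^{-1}\Big\{1+\sum_{j\ge1}2^{-j}\cos(N_jz)\Big\},\qquad |z|\le\pi .$$
Since $\varphi(N_j)=2^{-j-1}$ and $|\varphi'|\le\pi$, we have $|\varphi|\ge2^{-j-2}$ on $[N_j,N_j+2^{-j-4}]$. Therefore $\Lambda(K_{n_j}/n_j)\ge c\,8^{-j}K_{n_j}/n_j$, and $\Delta_n(K_n/n)$ diverges along $n_j$.

**Example 5** [Functional projection]. Let $G_x$ and $G_y$ be nonlinear, for instance additive, and regress on $J$ basis functions. Suppose that the errors are smooth, that the maximal leverage is $O_p(J/n)$, and that the basis approximates both functions uniformly to $O(J^{-s})$. Theorem 1 applies with $h\asymp J/n+J^{-s}$. It gives the oracle limit whenever $n^{1/(4s)}\ll J\ll n^{3/4}$, so $s>1/3$ suffices. By comparison, the usual estimation rate $n^{-s/(2s+1)}$ beats $n^{-1/4}$ only for $s>1/2$, and beats $n^{-1/3}$ only for $s>1$.

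## 5 Discussion

For least squares projection, the dimension range of P-DCov is set by the roughness of the two errors. It can be much larger than the range $o(\sqrt n)$ for the residual empirical process. The reason is that the two marginal biases enter the statistic only through their product.

The thresholds are worst cases over balanced designs, and a particular design may allow more factors. The positive result uses the unbiasedness of least squares and does not cover penalized fits. Theorem 3 concerns tests that discard the factors after forming raw residuals. It would be useful to find a correction that uses the whole hat matrix and retains oracle power for non-Gaussian errors beyond $n^{3/4}$.

## Appendix

We omit the subscripts $x$, $y$ and $p$ when one error is considered. Write $\Sigma$ for its covariance matrix, $\sigma^2=\mathbb E|\epsilon|^2$ and $\varphi_a(t)=\varphi(at)$. In polar coordinates, $\mu(dt)=c_p^{-1}r^{-2}\,dr\,d\theta$. Until the end of the proof of Theorem 1, constants depend only on the dimensions and on an upper bound for $\sigma$. Afterwards they may depend on the error distributions and on $\gamma$.

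**Lemma 2.** *Let $h\le1/8$, $|a-1|\le3h$ and $\tau\ge1$, and put $\lambda=\Lambda(h)/\sqrt h$. Then*
$$\int_{|t|\le\tau}|\varphi_a-\varphi|^2d\mu\le Ch^2\Big\{1+\int_{1\le|t|\le3\tau}|t|^{10/3}|\varphi|^2d\mu\Big\},\tag{5}$$
$$\|\varphi_a-\varphi\|^2+\int|\varphi|^2\min(1,h|t|)^2d\mu\le C\Lambda(h),\tag{6}$$
$$\kappa:=\int_{|t|\le h^{-1/2}}(t^\top\Sigma t)\,|\varphi|^2d\mu\le Ch^{-1/2}\lambda^{1/3}.\tag{7}$$

*Proof.* Fix a direction $\theta$ and let $g(r)=\varphi(r\theta)$, so that $|g'|\le\sigma$ and $|g''|\le\sigma^2$. Since $g(ar)-g(r)=\int_1^arg'(sr)\,ds$, the Cauchy–Schwarz inequality gives
$$\int_0^\tau|g(ar)-g(r)|^2r^{-2}dr\le2(a-1)^2\int_0^{2\tau}|g'(r)|^2dr .$$
For $r\ge1$, Taylor's formula with step $r^{-2/3}$ gives the Landau-type inequality
$$|g'(r)|\le r^{2/3}\{|g(r)|+|g(r+r^{-2/3})|\}+\sigma^2r^{-2/3}/2 .$$
The last term is square integrable on $[1,\infty)$, and the map $r\mapsto r+r^{-2/3}$ has derivative at least $1/3$ there. Hence $\int_0^{2\tau}|g'|^2\le C+C\int_1^{3\tau}r^{4/3}|g|^2dr$. Integrating over $\theta$ proves (5).

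For $\tau=h^{-1/2}$, the right side of (5) is at most $C\Lambda(h)$, by (3). Also
$$\int_{|t|>\tau}|\varphi_a|^2d\mu=a\int_{|t|>a\tau}|\varphi|^2d\mu\le C\Lambda(h),$$
and the same holds with $a=1$. This bounds the first term of (6). For the second term, the region $|t|\le1$ contributes at most $Ch^2$, and $h|t|\le h|t|^2$ elsewhere.

Finally, splitting the integral in (7) at $|t|=r$ gives $\kappa\le C\{r+r^{-2}\Lambda(h)/h^2\}$. Take $r=\{\Lambda(h)/h^2\}^{1/3}$. $\square$

Now condition on factors satisfying Condition B. Then
$$\hat\epsilon_i=a_i\epsilon_i+s_i+b_i,\qquad s_i=\sum_jm_{ij}\epsilon_j ,$$
where $a_i=(1-h_{ii})^{1-\gamma}$, $m_{ii}=0$, and $m_{ij}=-(1-h_{ii})^{-\gamma}h_{ij}$ for $j\ne i$. Because $H$ is an orthogonal projection, the matrix $M=(m_{ij})$ satisfies
$$|a_i-1|\le h,\qquad\|M\|_{\max}\le2h,\qquad\|MM^\top\|_{\max}\le4h,\qquad\|M\|_{\rm op}\le2 .\tag{8}$$
Let $\beta_i=1+(|b_{i,x}|+|b_{i,y}|)/h$, so that $n^{-1}\sum_i\beta_i^2\le C$.

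Define $A_i=e(\epsilon_i)-\varphi$ and $U_i=e(\hat\epsilon_i)-e(\epsilon_i)$. Let $\mathbb E_i$ denote integration over $\epsilon_i$ alone, and decompose $U_i=N_i+L_i+R_i$ with
$$N_i=U_i-\mathbb E_iU_i,\qquad L_i(t)=\mathrm i\,(t^\top s_i)\,\varphi(t)\,1\{|t|\le h^{-1/2}\},\qquad R_i=\mathbb E_iU_i-L_i .$$
All these functions satisfy $u(-t)=\overline{u(t)}$, so their inner products are real. For an array $u=(u_i)$, let $\Gamma_u=(\mathbb E\langle u_i,u_j\rangle)_{i,j}$.

**Proposition 1.** *The following hold, with $\Lambda=\Lambda(h)$.*

*(a) Each of $\mathbb E\|U_i\|^2$, $\mathbb E\|N_i\|^2$ and $\mathbb E\|R_i\|^2$ is at most $C\sqrt h\,\beta_i$.*

*(b) $\Gamma_L=\kappa MM^\top$.*

*(c) $|\mathbb E\langle N_i,N_j\rangle|\le C\Lambda$ for $i\ne j$.*

*(d) $\mathbb E\|R_i\|\le C\sqrt\Lambda\,\beta_i$.*

*Proof.* Part (b) is a direct computation. With (3), (7) and (8) it gives $\mathbb E\|L_i\|^2\le C\sqrt h$. By (2) and (8),
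$$\mathbb E\|U_i\|^2=2\,\mathbb E|\hat\epsilon_i-\epsilon_i|\le C\sqrt h\,\beta_i .$$
Part (a) follows because $\mathbb E_i$ is a contraction.

For (c), write $N_i=P_i-A_i$, where $P_i=\{e(a_i\epsilon_i)-\varphi_{a_i}\}\,e(s_i+b_i)$. We have $\mathbb E_iP_i=\mathbb E_iA_i=0$, and $A_j$ does not involve $\epsilon_i$. Hence $\mathbb E\langle N_i,N_j\rangle=\mathbb E\langle P_i,P_j\rangle$. For each $t$, the expectation of $P_i(t)\overline{P_j(t)}$ factors over the independent errors. The factor from $\epsilon_i$ is $d_{ij}(t)$ and the factor from $\epsilon_j$ is $\overline{d_{ji}(t)}$, where
$$d_{ij}=\varphi_{a_i-m_{ji}}-\varphi_{a_i}\varphi_{-m_{ji}}=(\varphi_{a_i-m_{ji}}-\varphi)+\varphi\,(1-\varphi_{-m_{ji}})+(\varphi-\varphi_{a_i})\,\varphi_{-m_{ji}} .$$
All other factors have modulus at most one. Since $|1-\varphi_{-m_{ji}}(t)|\le C\min(1,h|t|)$, inequality (6) gives $\|d_{ij}\|^2\le C\Lambda$. Now apply the Cauchy–Schwarz inequality.

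For (d), we use $\mathbb E_iU_i=\varphi_{a_i}e(s_i+b_i)-\varphi$ to write
$$R_i=(\varphi_{a_i}-\varphi)\,e(s_i+b_i)+\varphi\,e(s_i)\{e(b_i)-1\}+\varphi\,\big[e(s_i)-1-\mathrm i\,(t^\top s_i)1\{|t|\le h^{-1/2}\}\big].$$
We have $|e(b_i)-1|\le2\beta_i\min(1,h|t|)$, so by (6) the first two terms have norm at most $C\sqrt\Lambda\beta_i$. The square bracket has modulus at most $(2+|s_i|^2/h)\min(1,h|t|^2)$. The last term therefore has norm at most $(2+|s_i|^2/h)\sqrt\Lambda$, and $\mathbb E|s_i|^2\le4h\sigma^2$. $\square$

For arrays $u$ and $v$, put $\tilde u_i=u_i-\bar u$ and
$$\mathcal B(u,v)=n^{-1/2}\sum_i\tilde u_i\otimes\tilde v_i=n^{-1/2}\sum_i\tilde u_i\otimes v_i .$$
Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. If $u$ and $v$ are independent, then
$$\mathbb E\|\mathcal B(u,v)\|^2=\frac1n\operatorname{tr}(\Pi\Gamma_u\Pi\Gamma_v)\le\frac1n\min\big\{\operatorname{tr}(\Gamma_u)\|\Gamma_v\|_{\rm op},\ 4\|\Gamma_u\|_1\|\Gamma_v\|_{\max}\big\}.\tag{9}$$
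The second bound uses $\|\Pi\Gamma\Pi\|_1\le4\|\Gamma\|_1$, which holds for any matrix $\Gamma$. Define
$$Y_n=\mathcal B(A^x+U^x,A^y+U^y),\qquad Z_n=\mathcal B(A^x,A^y),\qquad W_n=\mathcal B(U^x,U^y).$$
Then $\|Y_n\|=\sqrt n\,\mathcal V_n(\hat\epsilon_x,\hat\epsilon_y)$ and $\|Z_n\|=\sqrt n\,\mathcal V_n(\epsilon_x,\epsilon_y)$.

**Proof of Theorem 1.** Given the factors, the $x$ arrays are independent of the $y$ arrays under $H_0$. Since $\Gamma_A=\mathbb E|\epsilon-\epsilon'|\,I$, inequality (9) and Proposition 1(a) give
$$\mathbb E\|Y_n-Z_n-W_n\|^2=\mathbb E\|\mathcal B(U^x,A^y)+\mathcal B(A^x,U^y)\|^2\le C\sqrt h .\tag{10}$$
It remains to bound $W_n$. Up to exchanging $x$ and $y$, it is a sum of six types of terms. Write $\Delta=\Delta_n(h)=nh\lambda_x\lambda_y$. Recall that $\lambda_x,\lambda_y\le C$, and note that
$$\lambda_y^{1/3}\min(1,nh\lambda_x)\le\Delta^{1/3}.\tag{11}$$

*Term $(L,L)$.* By (7), (8), (9) and $nh\ge1$,
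$$\mathbb E\|\mathcal B(L^x,L^y)\|^2\le Ch\kappa_x\kappa_y\le C(\lambda_x\lambda_y)^{1/3}\le C\Delta^{1/3}.$$

*Term $(N,L)$.* Proposition 1 gives $\operatorname{tr}\Gamma_{N^x}\le Cn\sqrt h$ and $\|\Gamma_{N^x}\|_1\le C(n\sqrt h+n^2\Lambda_x)$. Using both bounds in (9), and then (11),
$$\mathbb E\|\mathcal B(N^x,L^y)\|^2\le C\lambda_y^{1/3}\min(1,\,h+nh\lambda_x)\le C(h+\Delta^{1/3}).$$

*Term $(R,L)$.* By (9), the second moment of $\|\mathcal B(R^x,L^y)\|$ given the $x$ errors is at most
$$\frac{C\kappa_y}n\min\Big\{\sum_i\|R_i^x\|^2,\ h\Big(\sum_i\|R^x_i\|\Big)^2\Big\}.$$
Take the square root and then the expectation. Proposition 1(a), (d) and (11) give
$$\{\mathbb E\|\mathcal B(R^x,L^y)\|\}^2\le C\kappa_y\min(\sqrt h,\,nh\Lambda_x)\le C\Delta^{1/3}.$$

*Term $(N,N)$.* Split $\Gamma_N=D+O$ into its diagonal and off-diagonal parts. Then $\|D\|_F^2\le Cnh$, $\|D\|_1\le Cn\sqrt h$ and $\|O\|_{\max}\le C\Lambda$. Expanding the trace in (9),
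$$\mathbb E\|\mathcal B(N^x,N^y)\|^2\le C\{h+\sqrt h(\Lambda_x+\Lambda_y)+n\Lambda_x\Lambda_y\}\le C(h+\Delta).$$

*Term $(R,N)$.* The bounds (a) and (d) also hold for $\tilde R_i$, because the $\beta_i$ are at least one and have bounded average. Given the $x$ errors, the second moment of $\|\mathcal B(R^x,N^y)\|$ is at most
$$\frac Cn\Big\{\sqrt h\sum_i\beta_i\|\tilde R^x_i\|^2+\Lambda_y\Big(\sum_i\|\tilde R^x_i\|\Big)^2\Big\}.$$
Taking the square root and then the expectation gives $\mathbb E\|\mathcal B(R^x,N^y)\|\le C(h^{1/2}+\Delta^{1/2})$.

*Term $(R,R)$.* By the triangle inequality and independence,
$$\mathbb E\|\mathcal B(R^x,R^y)\|\le n^{-1/2}\sum_i\mathbb E\|\tilde R_i^x\|\,\mathbb E\|R_i^y\|\le C\Delta^{1/2}.$$

Together with (10), these bounds prove the first claim.

In the exceptional case of the linear model, say that $\epsilon_x$ is Gaussian. The vectors $\hat\epsilon_{i,x}$ are jointly Gaussian with cross-covariances $\rho_{ij}\Sigma$, where $\rho$ is a correlation matrix with $\|\rho\|_{\rm op}\le2$. For $\hat A=A^x+U^x$,
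$$(\Gamma_{\hat A})_{ij}=\int e^{-t^\top\Sigma t}\big(e^{\rho_{ij}t^\top\Sigma t}-1\big)\,d\mu .$$
By the Schur product theorem, each positive entrywise power of $\rho$ has operator norm at most $\|\rho\|_{\rm op}$. Expanding the exponential gives $\|\Gamma_{\hat A}\|_{\rm op}\le2\int(1-e^{-t^\top\Sigma t})d\mu\le C$. Since $Y_n-Z_n=\mathcal B(\hat A,U^y)+\mathcal B(U^x,A^y)$, inequality (9) gives $\mathbb E\|Y_n-Z_n\|^2\le C\sqrt h$. $\square$

For Theorem 2 we need a lower bound on the bias of one residual. In a cell of $\ell$ observations that share a dummy variable, $\mathbb EU_i$ equals
$$\delta_\ell=\varphi_a\chi_\ell-\varphi,\qquad a=(1-1/\ell)^{1-\gamma},\qquad\chi_\ell(t)=\varphi\{-(1-1/\ell)^{-\gamma}t/\ell\}^{\ell-1}.$$

**Proposition 2.** *Suppose that $\gamma\neq1/2$ or that $\epsilon$ is not Gaussian. There are centered balls $\mathcal S_h$ and functions $\delta^*_h$ such that, as $h\to0$ and $\ell h\to1$,*
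$$\|\delta_h^*\|^2\ge c\Lambda(h),\qquad\|\delta_\ell1_{\mathcal S_h}-\delta_h^*\|^2=o\{\Lambda(h)\}.$$

*Proof.* By monotonicity, $\Lambda(h)/h^2$ either stays bounded or tends to infinity.

*Case 1: $\Lambda(h)\asymp h^2$.* Pointwise,
$$\delta_\ell/h\to\psi:=-(1-\gamma)\,t^\top\nabla\varphi-\tfrac12(t^\top\Sigma t)\,\varphi .$$
Also $|\delta_\ell|/h\le C(|t|+|t|^2)$, so the convergence holds in $L^2(\mu)$ on every fixed ball.

The continuous function $\psi$ is not identically zero. This is clear if $\gamma=1$. If $\gamma<1$, solving $\psi=0$ along rays gives $\varphi(t)=\exp[-t^\top\Sigma t/\{4(1-\gamma)\}]$. This law has covariance $\Sigma$ only if $\gamma=1/2$, which is the excluded case. Choose a fixed ball $\mathcal S$ on which $\psi\not\equiv0$, and set $\delta_h^*=h\psi1_{\mathcal S}$.

*Case 2: $\Lambda(h)/h^2\to\infty$.* Choose $c_0>0$ such that $|\varphi(t)|\le e^{-c|t|^2}$ for $|t|\le2c_0$. Set
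$$\mathcal S_h=\{|t|\le c_0/h\},\qquad\delta_h^*=\varphi\,\big(e^{-ht^\top\Sigma t/2}-1\big)1_{\mathcal S_h}.$$
On $\mathcal S_h$ we eventually have $|\chi_\ell(t)|\le e^{-ch|t|^2}$. For fixed $r_1\ge1$, we have $\log\chi_\ell(t)=-\{1+o(1)\}ht^\top\Sigma t/2$ uniformly on $|t|\le r_1h^{-1/2}$. Letting $r_1$ grow, these two facts give
$$|\chi_\ell(t)-e^{-ht^\top\Sigma t/2}|\le o(1)\min(1,h|t|^2)\quad\text{uniformly on }\mathcal S_h .$$
Thus $\|\varphi(\chi_\ell-1)1_{\mathcal S_h}-\delta^*_h\|^2=o\{\Lambda(h)\}$.

The rest of $\delta_\ell$ is $(\varphi_a-\varphi)\chi_\ell$. Apply (5) with $\tau=r_1h^{-1/2}$, splitting its right side at a fixed radius $r_2\ge1$. For $|t|>\tau$, use (6) and the decay of $\chi_\ell$. This gives
$$\|(\varphi_a-\varphi)\chi_\ell1_{\mathcal S_h}\|^2\le Ch^2r_2^{7/3}+C\big(r_1^4r_2^{-2/3}+e^{-cr_1^2}\big)\Lambda(h).$$
Divide by $\Lambda(h)$, and let $h\to0$, then $r_2\to\infty$, then $r_1\to\infty$. The second claim follows.

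For the first claim, let $\Lambda^{\rm in}$ be the part of the integral $\Lambda(h)$ over $\mathcal S_h$. Since $\Sigma$ is nonsingular, $\|\delta_h^*\|^2\ge c\Lambda^{\rm in}$. To control the remaining part we use Wiener's majorant argument (see Montgomery, 1994, Chapter 7).

Let $g(r)=\varphi(r\theta)$ and $\tau=c_0/h$. The function $|g|^2$ is a characteristic function, and the triangle function has a nonnegative Fourier transform. Hence for all $r_0$,
$$\int(1-|r|/\tau)_+|g(r_0+r)|^2dr\le\int(1-|r|/\tau)_+|g(r)|^2dr .$$
The integral of $|g|^2$ over any interval of length $\tau$ is therefore at most $4\int_0^\tau|g|^2$. Summing over the intervals $[k\tau,(k+1)\tau]$ gives
$$\int_\tau^\infty|g|^2r^{-2}dr\le7\tau^{-2}\int_0^\tau|g|^2dr .$$
For $1\le r\le\tau$ we have $\tau^{-2}\le C\min(h^2r^2,r^{-2})$. Integrating over $\theta$ yields $\Lambda(h)\le C\Lambda^{\rm in}+Ch^2$. Since $h^2=o\{\Lambda(h)\}$, the first claim follows. $\square$

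**Proof of Theorem 2.** Put $h=2K/n$ and $\Delta=\Delta_n(h)$, which has the same order as $\Delta_n(K/n)$. Let $n_k$ be the size of cell $k$, for $k=1,\dots,K$. Since $1/h\gg\log n$, Chernoff's bound gives $\eta_n\to0$ such that the event $\mathcal E_n=\{\max_k|n_kh-1|\le\eta_n\}$ has probability tending to one. The leverages are $0$ and $1/n_k$, which proves the leverage claim.

We now condition on a design in $\mathcal E_n$. Condition B eventually holds with $2h$ in place of $h$, and all bounds below are uniform over such designs.

*The mean of $W_n$.* By independence, $\mathbb EW_n=\mathcal B(\mathbb EU^x,\mathbb EU^y)$. Since $\mathbb EU_i=\mathbb ER_i$, Proposition 1(d) gives $\|\mathbb EW_n\|^2\le C\Delta$. Let $\xi_i=1\{f_i\ne0\}$. Then $U_i=0$ when $\xi_i=0$, and $\bar\xi\to1/2$. By Proposition 2, the restriction of $\mathbb EW_n$ to the product of the two balls is
$$\sqrt n\,\bar\xi(1-\bar\xi)\,\delta^*_{h,x}\otimes\delta^*_{h,y}$$
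plus a term of norm $o(\sqrt\Delta)$. Hence
$$c\Delta\le\|\mathbb EW_n\|^2\le C\Delta .\tag{12}$$

*The fluctuation of $W_n$.* Write $\|X\|_{(4)}=(\mathbb E\|X\|^4)^{1/4}$. For independent centered vectors in a Hilbert space, expanding the fourth power gives $\|\sum_kX_k\|_{(4)}^2\le\sqrt3\sum_k\|X_k\|_{(4)}^2$. By (2), $\|U_i\|_{(4)}\le Ch^{1/4}$. Now
$$W_n=\sum_{k=1}^KX_k-\sqrt n\,\bar U^x\otimes\bar U^y,\qquad X_k=n^{-1/2}\sum_{i\in\text{cell }k}U_i^x\otimes U_i^y .$$
The cells are independent, and $\|X_k\|_{(4)}\le Cn^{-1/2}n_k\sqrt h\le CK^{-1/2}$. So the centered first sum has bounded fourth moment. In the same way, $\|\bar U-\mathbb E\bar U\|_{(4)}\le Ch^{1/4}K^{-1/2}$, while $\|\bar U\|_{(4)}\le Ch^{1/4}$. By independence of $\bar U^x$ and $\bar U^y$, the centered second term has $\|\cdot\|_{(4)}$ norm at most $C\sqrt{nh/K}\le C$. Therefore
$$\mathbb E\|W_n-\mathbb EW_n\|^4\le C.\tag{13}$$

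Finally, $n^{-1}\sum_i|\hat\epsilon_i-\epsilon_i|\to0$ in probability, so
$$S_2(\hat\epsilon_x,\hat\epsilon_y)\to s_*:=\mathbb E|\epsilon_x-\epsilon_x'|\;\mathbb E|\epsilon_y-\epsilon_y'|>0\quad\text{in probability}.\tag{14}$$
By (9), $\mathbb E\|Z_n\|^2=(1-1/n)s_*$.

*Part (ii).* By (10) and (13), $Y_n=\mathbb EW_n+O_p(1)$. The order of $T$ follows from (12) and (14). For the permutation test, a uniform permutation $\varpi$ satisfies
$$\mathbb E_\varpi\Big\|\sum_i\tilde u_{\varpi(i)}\otimes\tilde v_i\Big\|^2=\frac1{n-1}\sum_i\|\tilde u_i\|^2\sum_i\|\tilde v_i\|^2 .$$
With (2), this shows that the permuted statistic has mean $n/(n-1)$. By Markov's inequality the P-value is at most $2/T$, which tends to zero.

*Part (i).* Pass to a subsequence on which $\Delta$ has a limit in $(0,\infty]$. The argument for part (ii) covers an infinite limit, so suppose that the limit is finite.

Let $\Xi_{ij}=\mathbb E\langle A_i,U_j\rangle$. The $A_i$ are orthogonal under the inner product $\mathbb E\langle\cdot,\cdot\rangle$, so Bessel's inequality gives $\|\Xi\|_F^2\le Cn\sqrt h$. Hence
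$$|\mathbb E\langle Z_n,W_n\rangle|\le n^{-1}\|\Xi^x\|_F\|\Xi^y\|_F\to0 .$$
With (10), (12) and (13), this yields
$$\mathbb E\|Y_n\|^2=\mathbb E\|Z_n\|^2+\mathbb E\|W_n\|^2+o(1)\ge s_*+c\Delta+o(1).\tag{15}$$

By Lemma 1, the nonnegative variables $\|Z_n\|^2$ converge in distribution to $s_*Q$. Their means converge to $s_*=\mathbb E(s_*Q)$, so they are uniformly integrable. By (10), (12) and (13), the variables $\|Y_n\|^2$ are then uniformly integrable under the laws conditioned on $\mathcal E_n$. If $T$ converged in distribution to $Q$, then (14) and uniform integrability would give $\mathbb E(\|Y_n\|^2\mid\mathcal E_n)\to s_*$. This contradicts (15). $\square$

**Proof of Corollary 1.** For a balanced sequence and a large constant $r$, Condition B holds with $h=rK/n$ with probability arbitrarily close to one. Also $\Delta_n(rK/n)\le r^4\Delta_n(K/n)$. Under (4), or in the exceptional case, Theorem 1 therefore gives $\|Y_n\|-\|Z_n\|\to0$ in probability. The convergence (14) holds by Proposition 1(a), so Lemma 1 gives the limit $Q$. Necessity of (4) is Theorem 2(i). Finally, (3) gives $\Delta_n(K/n)\ge cK^4/n^3$. $\square$

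**Proof of Theorem 3.** Put $\omega=1-2K/n$. Condition on $\xi_1,\dots,\xi_n$, and let $\ell=\sum_i\xi_i$. We may assume $\ell\ge K+2$, since this has probability tending to one. Rows with $\xi_i=0$ have residuals equal to their errors.

The other rows form an $\ell\times2$ matrix $(I-H)E$. Here $E$ is standard normal and $H$ is an independent, uniformly distributed projection of rank $K$. The law of this matrix is invariant under orthogonal transformations on the left, and its Gram matrix is $\mathrm{Wishart}_2(\ell-K,I_2)$. An $\ell\times2$ matrix of independent $\mathcal N(0,\omega)$ entries has the same invariance, with Gram matrix $\mathrm{Wishart}_2(\ell,\omega I_2)$. The two matrices thus have the same conditional law given the Gram matrix, and it suffices to compare the Wishart laws.

By the Bartlett decomposition, this reduces to comparing two triples of independent variables,
$$\big(\chi^2_{\ell-K},\ \chi^2_{\ell-K-1},\ \mathcal N(0,1)\big)\quad\text{and}\quad\big(\omega\chi^2_\ell,\ \omega\chi^2_{\ell-1},\ \mathcal N(0,\omega)\big).$$
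The total variation distance between $\chi_m^2$ and $\mathcal N(m,2m)$ tends to zero. The means of corresponding chi-square terms differ by at most $K|2\ell/n-1|+1=o_p(\sqrt n)$, and all variance ratios tend to one. So the conditional total variation distance tends to zero in probability. Averaging over the $\xi_i$ proves (i).

Under $P_n^*$ we have $\varphi_{xy}-\varphi_x\otimes\varphi_y=\frac14\,d\otimes d$, where $d(t)=e^{-\omega t^2/2}-e^{-t^2/2}$. Hence
$$\mathcal V=\frac{\|d\|^2}4=\{1+o(1)\}\frac{(K/n)^2}{4\pi}\int t^2e^{-t^2}dt=\{1+o(1)\}\frac{(K/n)^2}{8\sqrt\pi}.$$
For a sample from $P_n^*$,
$$Z_n=n^{-1/2}\sum_iA_i^x\otimes A_i^y-\sqrt n\,\bar A^x\otimes\bar A^y .$$
The first term has bounded variance and a mean of norm $\sqrt n\,\mathcal V$. The second term is $o_p(1)$, and $S_2=O_p(1)$. Therefore $T_0\to\infty$ in probability when $K\gg n^{3/4}$. $\square$
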